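\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rad}{\mathsf{R}_{\mathrm{ad}}}
\newcommand{\Rst}{\mathsf{R}_{\mathrm{st}}}
\newcommand{\bJ}{\mathbf{J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\title{The Exact Value of Adaptivity\\ in Experimental Design for Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how much an adaptive experiment can save when its purpose is to learn a treatment policy from a given class. Under local asymptotic minimax regret, we compare unrestricted strategies with static ones, which include all strategies that estimate variances and converge to a fixed assignment ratio. With $K$ arms, the largest ratio of the required sample sizes, over all policy classes, is the value $G$ of an explicit convex program in the standard deviations of the outcomes. It equals $K/2$ under equal variances and always lies between $K/2$ and $K-1$. One allocation rule is within the factor $G$ of all adaptive strategies on every class of finite Natarajan dimension. For $K=2$, it follows that the conditional Neyman allocation is exactly minimax for every such class. For $K\ge3$, two batches suffice to approach the full factor $G$ on suitable classes. A gain of order $K$ already arises in choosing one program and deciding which of $n$ strata receive it. There, static strategies have regret at least of order $\sqrt{nK/T}$, while we attain $O(\sqrt{(n+K\log^3K)/T})$ at every sample size $T$.
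\end{abstract}

\section{Introduction}

This study asks what is gained by running an experiment adaptively when the goal is \emph{policy learning}. Units arrive one at a time with their contexts, and each receives one of $K$ treatment arms. After $T$ units, the decision-maker selects from a class $\Pi$ a policy that maps contexts to arms. The loss is the simple regret, the amount by which the selected policy falls short of the best one in $\Pi$.

\citet{KOIK} formulate this problem and propose the PLAS strategy. PLAS estimates the conditional variances and converges to a fixed assignment ratio, proportional to the standard deviations if $K=2$ and to the variances if $K\ge3$. They state upper and lower bounds with the same dependence on the variances. The lower bound concerns a restricted family of strategies, and the constants differ by a factor above $2000$ even for $K=2$. They leave open how to tighten the bounds and how to reconcile their ratio for $K\ge3$ with other proposals.

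Behind these problems lies a more basic one. Can an experimenter who knows the variances do nearly as well without reacting to the outcomes? Without contexts the answer is yes: the loss is nil for two arms \citep{Adusumilli} and logarithmic in $K$ for $K$ arms with equal variances \citep{EvenDar}. For a general policy class, a factor of about $K$ in sample size is always enough, because an adaptive experiment can be imitated by discarding units from a uniformly randomized one. We show that a factor of this order can be necessary, and we find the worst factor exactly.

\paragraph{Contribution.}
Let $\Rad(\Pi)/\sqrt T$ and $\Rst(\Pi)/\sqrt T$ be the local asymptotic minimax regrets of all strategies and of static strategies. Then $(\Rst/\Rad)^2$ is the factor by which a static experiment must be enlarged to match the best adaptive one. Our main result, Theorem~\ref{thm:main}, is that for all $K\ge2$ and all standard deviations $\sigma=(\sigma_1,\dots,\sigma_K)$,
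\begin{equation}\label{eq:G}
\sup\Big(\frac{\Rst(\Pi)}{\Rad(\Pi)}\Big)^2
= G(\sigma):=\min_{w\in\mathcal W}\ \max_{a\ne b}\ \frac{\sigma_a^2/w_a+\sigma_b^2/w_b}{(\sigma_a+\sigma_b)^2}.
\end{equation}
The supremum is over policy classes and context distributions, and $\mathcal W$ is the set of probability vectors on the arms with positive entries. We obtain three conclusions.
\begin{enumerate}
\item The minimizer in \eqref{eq:G} extends the Neyman allocation to any number of arms. It does not depend on $\Pi$, and it is within the factor $G$ of every adaptive strategy on every class. This holds for unknown, context-dependent variances, with $G$ replaced by its largest value over contexts. For $K=2$ we have $G=1$, so the upper and lower bounds coincide for each class.
\item For $K\ge3$ we have $G\ge K/2$. No fixed assignment ratio is then minimax optimal in general, even if it is tailored to the class and to the true variances.
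\item The gain can change the rate. If one of $K-1$ programs is to be chosen and targeted over $n$ strata, the required sample size falls from order at least $nK$ to order at most $n+K\log^3K$. The upper bound holds in finite samples, without localization, for every unknown context distribution.
\end{enumerate}
The closest earlier result is that of \citet{Maiti}, who construct a linear bandit with a polynomial gain from adaptivity. Our adaptive strategies follow their plan of estimating the values of subproblems before solving one of them. Appendix~\ref{app:related} explains the differences.

\paragraph{Organization.}
Section~\ref{sec:setting} sets up the problem, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:strategies} defines the strategies. Section~\ref{sec:upper} gives their upper bounds and the main theorem. Related work and proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

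The arms are $[K]=\{1,\dots,K\}$ with $K\ge2$, and the budget is $T$ units.

\subsection{Potential Outcomes}
A unit has a context $X\sim\zeta$ in a Borel set $\mathcal X\subset\R^d$ and potential outcomes $Y^1,\dots,Y^K$. Fix a bounded measurable baseline $m:\mathcal X\to\R$, measurable standard deviations $\sigma_a:\mathcal X\to[\underline\sigma,\overline\sigma]\subset(0,\infty)$, and a constant $\kappa\ge1$. As in \citet{HiranoPorter} and \citet{AtheyWager}, we consider treatment effects of order $1/\sqrt T$.

\begin{definition}[Local location-shift model]
For $H>0$, the model $\mathcal P_T(H)$ consists of the distributions with $X\sim\zeta$ and
\[
Y^a=m(X)+h_a(X)/\sqrt T+\sigma_a(X)\varepsilon_a ,
\]
where $h_a$ is measurable, $|h_a|\le H$, $\E[\varepsilon_a\mid X]=0$, $\E[\varepsilon_a^2\mid X]=1$, and $\E[|\varepsilon_a|^p\mid X]\le p!\,\kappa^p$ for all integers $p\ge1$.
\end{definition}
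We write $P_h$ for the distribution with independent standard normal errors. In particular, $P_0$ corresponds to $h=0$.

\subsection{Adaptive Experiment}
Units are drawn independently from $P$. In round $t$, the decision-maker sees $X_t$, assigns an arm $A_t$, and observes $Y_t=Y_t^{A_t}$. The assignment may depend on $X_t$, on all earlier observations, and on a random seed $\xi$ independent of the units.

\subsection{Strategies with Policy Learning}
The class $\Pi$ is a nonempty set of measurable maps $\mathcal X\to[K]$, taken to be countable to avoid questions of measurability. We assume that its Natarajan dimension is finite \citep{Natarajan}. We use only one consequence of this: for each $a$, the sets $\{x:\pi(x)=a\}$, $\pi\in\Pi$, form a VC class. Such a class satisfies the uniform law of large numbers and is totally bounded in $L_1(\zeta)$ \citep[Sections~2.4 and 2.6]{VW}.

A \emph{strategy} $\delta$ specifies, for each $T$, a sampling rule and a recommendation $\widehat\pi\in\Pi$ based on the data and $\xi$. With $Q(P)(\pi)=\E_P[Y^{\pi(X)}]$, define
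\[
R(P)(\widehat\pi)=\sup_{\pi\in\Pi}Q(P)(\pi)-Q(P)(\widehat\pi),\qquad
\mathcal R_H(\delta)=\limsup_{T\to\infty}\sup_{P\in\mathcal P_T(H)}\sqrt T\,\E_P[R(P)(\widehat\pi)].
\]
We call $\sqrt T R$ the scaled regret. It lies in $[0,2H]$ on $\mathcal P_T(H)$.

\begin{definition}[Static strategy]
A strategy is \emph{static} if for each $T$ there are assignments $A^\circ_1,\dots,A^\circ_T$, depending only on $(X_1,\dots,X_T,\xi)$, such that $T^{-1}\#\{t:A_t\ne A_t^\circ\}\to0$ in probability under $P_0$.
\end{definition}
All designs that ignore the outcomes are static, including stratified and rerandomized ones. So is any strategy that draws $A_t$ by inversion from a uniform variable, with probabilities converging to a deterministic ratio $w(a\mid x)$: generate $A^\circ_t$ from $w$ with the same uniform variable. PLAS is of this kind under the consistency assumption of \citet{KOIK}.

The two minimax values are
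\[
\Rad(\Pi)=\sup_{H>0}\ \inf_{\delta}\mathcal R_H(\delta),\qquad
\Rst(\Pi)=\sup_{H>0}\ \inf_{\delta\ \mathrm{static}}\mathcal R_H(\delta).
\]
In both, the strategy may depend on $(\Pi,\zeta,m,\sigma,H)$. Their ratio therefore measures the value of adaptivity beyond the estimation of variances.

\paragraph{Notation.}
Let $\Phi$ be the standard normal distribution function. Let $c_0=\max_{t>0}t\,\Phi(-t)\approx0.17$, attained at $t_0$. We write $f\lesssim g$ if $f$ is at most a universal constant times $g$.

\section{Regret Lower Bounds}\label{sec:lower}

We give one lower bound for all strategies and one for static strategies. Both are proved in Appendix~\ref{app:lower}.

\subsection{A Lower Bound for All Strategies}
The benchmark is a problem with a single Gaussian observation. Let $\mathcal C$ be a finite measurable partition of $\mathcal X$, with cells of probability zero dropped. For $\theta\in\R^{\mathcal C\times[K]}$, put
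\[
p_\pi(C,a)=\zeta(\{x\in C:\pi(x)=a\}),\qquad
\mathcal L(\theta,\pi)=\sup_{\pi'\in\Pi}\langle\theta,p_{\pi'}\rangle-\langle\theta,p_\pi\rangle .
\]
For $c\in\R^{\mathcal C}$, write $\theta+c$ for the array $(\theta_{Ca}+c_C)$. Then $\mathcal L(\theta+c,\pi)=\mathcal L(\theta,\pi)$. A randomized rule $\phi$ from $\R^{\mathcal C\times[K]}$ to $\Pi$ is \emph{invariant} if $\phi(z+c)$ and $\phi(z)$ have the same law for all $z$ and $c$. For an array $v$ of positive variances, define
\begin{equation}\label{eq:M}
M(H,v)=\inf_{\phi\ \mathrm{invariant}}\ \sup_{\|\theta\|_\infty\le H}\ \E_{Z\sim\mathcal N(\theta,\diag v)}\big[\mathcal L(\theta,\phi(Z))\big].
\end{equation}
We say that $v$ \emph{covers} a cell $C$ if there is $s\in(0,\infty)^K$ with
\begin{equation}\label{eq:cover}
\int_C\max_{a}\frac{s_a^2}{\sigma_a^2(x)}\,d\zeta(x)\ <\ \min_{a\ne b}\frac{(s_a+s_b)^2}{v_{Ca}+v_{Cb}} .
\end{equation}
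To interpret this, let $\sigma$ be constant on $C$ and take $s=\sigma$. The condition then says that $Z$ estimates each pairwise difference more precisely than a Neyman allocation spending the whole cell on that pair.

\begin{theorem}\label{thm:lower-all}
Let $\beta$ be the total probability of the cells that $v$ does not cover. Then, for every $H>0$,
\[
\Rad(\Pi)\ge M(H,v)-2H\beta .
\]
\end{theorem}
The proof shows that, up to a common shift of the arms within each cell, the data of any adaptive experiment can be simulated from $Z$. Conditions on pairs of arms suffice for this, whatever the policy class.

\subsection{A Lower Bound for Static Strategies}
For two arms $a,b$ and a finite partition $\mathcal I$ of $\mathcal X$, let $\Pi_{ab}(\mathcal I)$ be the set of policies that take values in $\{a,b\}$ and are constant on each cell.

\begin{theorem}\label{thm:lower-static}
Let $\sigma$ be constant in $x$, and let $\mathcal E$ be a nonempty set of pairs of arms. Suppose that, for each $\{a,b\}\in\mathcal E$, the class $\Pi$ contains $\Pi_{ab}(\mathcal I_{ab})$ for a partition $\mathcal I_{ab}$ into $n_{ab}$ cells of equal probability. Then
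\[
\Rst(\Pi)\ge c_0\inf_{w\in\mathcal W}\ \max_{\{a,b\}\in\mathcal E}\sqrt{n_{ab}\Big(\frac{\sigma_a^2}{w_a}+\frac{\sigma_b^2}{w_b}\Big)} .
\]
\end{theorem}

We apply this bound to two classes.

\paragraph{Two-arm menus.}
Let $\mathcal X=[0,1)$. Let $\mathcal I_{ab}$ consist of $n_{ab}=\lceil n/(\sigma_a+\sigma_b)^2\rceil$ intervals of equal length, and put $\Pi^{\mathrm{menu}}_n=\bigcup_{a<b}\Pi_{ab}(\mathcal I_{ab})$. Such a policy uses at most two arms. For uniform $\zeta$,
\begin{equation}\label{eq:static-menu}
\Rst(\Pi_n^{\mathrm{menu}})\ge c_0\sqrt{n\,G(\sigma)} .
\end{equation}

\paragraph{One targeted program.}
Let $\mathcal X=[n]$, and regard arm $K$ as the control and the other arms as programs. A policy in $\Pi^{\mathrm{prog}}_n=\bigcup_{a<K}\{a,K\}^n$ adopts one program and offers it to some of the strata. Every $w\in\mathcal W$ has $1/w_a+1/w_K\ge K$ for some $a<K$. Hence, for uniform $\zeta$ and a common standard deviation $\sigma_0$,
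\begin{equation}\label{eq:static-prog}
\Rst(\Pi_n^{\mathrm{prog}})\ge c_0\,\sigma_0\sqrt{nK} .
\end{equation}

\section{The Pairwise Neyman and Screening Strategies}\label{sec:strategies}

We first define a static strategy for arbitrary classes, and then adaptive strategies for the two classes above.

\subsection{Target Assignment Ratio}
The denominator in \eqref{eq:G} is the smallest variance with which the difference between arms $a$ and $b$ can be estimated. Thus \eqref{eq:G} minimizes the worst inefficiency over pairs.

\begin{lemma}\label{lem:G}
For $s\in(0,\infty)^K$, the minimum defining $G(s)$ is attained at a unique $w^\dagger(s)$. Both $G$ and $w^\dagger$ are continuous, and $K/2\le G(s)\le K-1$. If all $s_a$ are equal, then $G(s)=K/2$. If $s_1\to0$ with the other entries fixed, then $G(s)\to K-1$. For $K=2$, $w_a^\dagger(s)=s_a/(s_1+s_2)$.
\end{lemma}
The proof is in Appendix~\ref{app:G}. We call $w^\dagger$ the \emph{pairwise Neyman ratio}.

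\begin{remark}
At the ratio $w_a\propto\sigma_a^2$, the criterion in \eqref{eq:G} equals $2\sum_e\sigma_e^2/\min_{a\ne b}(\sigma_a+\sigma_b)^2$. This is unbounded in $\sigma$ already for $K=3$, where $G\le2$.
\end{remark}

\subsection{The Pairwise Neyman Strategy}
The strategy $\mathrm{PN}_{k,H}$ has tuning parameters $k\in\mathbb N$ and $H>0$. It uses no knowledge of $\zeta$, $m$ or $\sigma$. Let $\mathcal C_k$ be the partition formed by the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$ and the complement of $[-k,k)^d$.

\paragraph{Sampling rule.}
Assign the first $\lceil\sqrt T\rceil$ units uniformly at random. From this pilot, compute the empirical context distribution $\widehat\zeta$ and the sample standard deviation $\widehat s_{Ca}$ of arm $a$ in each cell $C\in\mathcal C_k$. Assign each later unit in $C$ according to $w^\dagger(\widehat s_C)$, by inversion from a uniform variable. Cells absent from the pilot are ignored, and undefined quantities are set arbitrarily.

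\paragraph{Recommendation rule.}
Let $\overline Y_{Ca}$ be the mean outcome of the later units in $C$ that received arm $a$. With independent standard normal variables $g_{Ca}$, put
\[
\widehat v_{Ca}=\frac{\widehat s_{Ca}^{\,2}}{\widehat\zeta(C)\,w_a^\dagger(\widehat s_C)},\qquad
Z_{Ca}=\sqrt T\,\overline Y_{Ca}+\sqrt{\widehat v_{Ca}/k}\;g_{Ca}.
\]
Recommend $\phi(Z)$, where $\phi$ is an invariant rule within $1/k$ of the infimum in \eqref{eq:M} for the distribution $\widehat\zeta$ and the variances $(1+1/k)\widehat v$.\footnote{We round $\widehat s$ to multiples of $1/T$. Under $\widehat\zeta$, the vectors $p_\pi$ form a finite set of rational vectors. Hence only countably many problems \eqref{eq:M} occur, and a rule can be fixed in advance for each.}

\subsection{Screening for Two-Arm Menus}\label{sec:screen-menu}
This strategy uses $(\zeta,m,\sigma)$ and has parameters $\rho\in(0,1)$ and $W>0$. Define
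\[
f_W(z)=|z|-\frac2\pi\int_0^W\frac{e^{\omega^2/2}-1}{\omega^2}\cos(\omega z)\,d\omega ,
\]
where $\pi$ is the usual constant. The integral corrects the bias of $|z|$ under Gaussian noise.

Assign the first $T_1=\lfloor\rho T\rfloor$ units uniformly at random. For each pair $\{a,b\}$, each $I\in\mathcal I_{ab}$ with $\zeta(I)>0$, and $e\in\{a,b\}$, compute
\[
Z_{Ie}=\frac{K\sqrt T}{T_1}\sum_{t\le T_1}\one[X_t\in I,A_t=e]\,(Y_t-m(X_t)),\qquad
r_I^2=\frac{K(\sigma_a^2+\sigma_b^2)\zeta(I)}{\rho}.
\]
Select the pair that maximizes
\[
\widehat V_{ab}=\frac12\sum_{I}\Big\{Z_{Ia}+Z_{Ib}+r_I\,f_W\Big(\frac{Z_{Ia}-Z_{Ib}}{r_I}\Big)\Big\}.
\]
Randomize the remaining units between these two arms with the Neyman probabilities. On each interval, recommend the arm with the larger mean of $Y_t-m(X_t)$ in this second batch.

\subsection{Multilevel Screening for One Targeted Program}
The bias correction above is useful only for very large $n$. For moderate $n$ we use unequal sampling instead. In each stratum, all programs are measured coarsely, a random half of them twice as intensively, and so on. The fine measurements correct the bias of the coarse ones.

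Let $J=\lceil\log_2K\rceil$ and $L=2^J$. List the programs, with repetitions, as $1,\dots,L$. We treat repeated entries as distinct arms and write $0$ for the control. Algorithm~\ref{alg} gives the strategy. Outcomes affect its assignments only once, through the selected program.

\begin{algorithm}[ht]
\caption{Multilevel screening}\label{alg}
\begin{enumerate}
\item Use the first $\lfloor T/3\rfloor$ units only to compute the stratum frequencies $\widehat\zeta_x$. Let $J_x$ be the largest $j\in\{0,\dots,J\}$ with $2^j\widehat\zeta_x\le1$.
\item Independently in each stratum $x$, rank the $L$ programs uniformly at random. Let $\ell_{xa}$ be the largest $j\in\{0,\dots,J_x\}$ such that $a$ is among the first $L2^{-j}$.
\item Draw $N\sim\mathrm{Poisson}(T/4)$ and take the next $\min\{N,\lfloor T/3\rfloor\}$ units. A unit in stratum $x$ enters the control slot with probability $1/3$. For $0\le j\le\ell_{xa}$, it enters slot $(a,j)$ and receives arm $a$ with probability $2^j/(3LJ)$ if $j<J_x$, and $2^j/(3L)$ if $j=J_x$. These probabilities sum to at most one, and any other unit is ignored.
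\item For a slot with probability $\omega$ in stratum $x$, multiply the sum of its outcomes by $4/(T\omega)$. Call the result $Z_{x0}$ or $Z_{xaj}$, and put
\[
F_{xaj}=\max\{Z_{xaj},Z_{x0}\},\qquad
\Gamma_{xa}=F_{xa0}+\sum_{j=1}^{\ell_{xa}}2^j\,(F_{xaj}-F_{xa,j-1}).
\]
Select a program $\widehat a$ that maximizes $\widehat V_a=\sum_x\Gamma_{xa}$.
\item Randomize the last $\lfloor T/3\rfloor$ units equally between $\widehat a$ and the control. Offer $\widehat a$ to the strata in which, among these units, its sum of outcomes exceeds that of the control.
\end{enumerate}
\end{algorithm}

\section{Regret Upper Bounds}\label{sec:upper}

The first upper bound holds for every policy class. It is proved in Appendix~\ref{app:PN}.

\begin{theorem}\label{thm:PN}
Let $\overline G=\esssup G(\sigma(X))$. The strategy $\mathrm{PN}_{k,H}$ is static, and for every $H>0$,
\[
\limsup_{k\to\infty}\mathcal R_H(\mathrm{PN}_{k,H})\le\sqrt{\overline G}\;\Rad(\Pi).
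\]
Consequently, $\Rad(\Pi)\le\Rst(\Pi)\le\sqrt{\overline G}\,\Rad(\Pi)\le\sqrt{K-1}\,\Rad(\Pi)$.
\end{theorem}
For $K=2$, all these inequalities are equalities. The estimated conditional Neyman allocation, combined with the recommendation rule above, thus attains the minimax constant for every $\Pi$, $\zeta$ and $\sigma(\cdot)$ as $k\to\infty$.

The second upper bound says that selecting a menu costs a vanishing share of the budget. It is proved in Appendix~\ref{app:menu}.

\begin{theorem}\label{thm:menu}
Let $\sigma$ be constant in $x$, and let $\eta>0$. There are $\rho$, $W$ and $n_0$, depending only on $(K,\sigma,\eta)$, such that the strategy $\delta$ of Section~\ref{sec:screen-menu} satisfies $\mathcal R_H(\delta)\le(c_0+\eta)\sqrt n$ on $\Pi^{\mathrm{menu}}_n$ for all $n\ge n_0$, all $\zeta$ and all $H$.
\end{theorem}

Together with the lower bounds, these give the main theorem.

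\begin{theorem}[Exact value of adaptivity]\label{thm:main}
For every $K\ge2$ and every constant vector $\sigma\in(0,\infty)^K$,
\[
\sup\Big(\frac{\Rst(\Pi)}{\Rad(\Pi)}\Big)^2=G(\sigma),
\]
where the supremum is over all $(\mathcal X,\zeta,m,\Pi)$ with $0<\Rad(\Pi)<\infty$. The identity also holds if $\Rst$ and $\Rad$ are each replaced by their supremum over $\zeta$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:PN} bounds both ratios by $G(\sigma)$. For $\Pi_n^{\mathrm{menu}}$ and uniform $\zeta$, \eqref{eq:static-menu} gives $\Rst\ge c_0\sqrt{nG(\sigma)}$, so $\Rad>0$. Theorem~\ref{thm:menu} gives $\Rad\le(c_0+\eta)\sqrt n$ for every $\zeta$ when $n\ge n_0$. Let $\eta\to0$.
\end{proof}

The last upper bound is not asymptotic and does not use the local model. It and its corollary are proved in Appendix~\ref{app:prog}.

\begin{theorem}\label{thm:prog}
Let $P$ be any distribution with contexts in $[n]$ and $\E_P[|Y^a|^p\mid X]\le p!\,B^p$ for all arms $a$ and integers $p\ge1$. For every $T\ge3$, Algorithm~\ref{alg} satisfies, on $\Pi_n^{\mathrm{prog}}$,
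\[
\E_P[R(P)(\widehat\pi)]\lesssim B\sqrt{\frac{n+K\log^3K}{T}} .
\]
\end{theorem}

\begin{corollary}\label{cor:prog}
For uniform $\zeta$, $m=0$ and a common standard deviation $\sigma_0$,
\[
\sigma_0\sqrt{n+K}\ \lesssim\ \Rad(\Pi^{\mathrm{prog}}_n)\ \lesssim\ \kappa\sigma_0\sqrt{n+K\log^3K},
\qquad \Rst(\Pi^{\mathrm{prog}}_n)\ge c_0\sigma_0\sqrt{nK}.
\]
\end{corollary}
For fixed $\kappa$, the gain therefore has the largest possible order, $K$, once $n\ge K\log^3K$. The class $\Pi_n^{\mathrm{prog}}$ has Natarajan dimension $n$. For this dimension, \citet{KOIK} state a lower bound of order $\sigma_0\sqrt{nK}$ for the strategies they call null consistent. Theorem~\ref{thm:prog} shows that this bound does not extend to all strategies, for any context distribution.

\section{Conclusion}

We determined the largest saving that adaptivity can bring in policy learning. With two arms there is none, for any policy class. With more arms the worst-case factor is $G(\sigma)\in[K/2,K-1]$. The pairwise Neyman ratio never loses more than this factor, and no static design has a better guarantee. The classes that realize the gain force a single choice of arms for the whole population. In them, the value of each choice can be estimated much more cheaply than its best targeting rule can be learned.

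The results have three limitations. The exact constant is a local asymptotic statement, and our construction approaches it only for very large $n$. The recommendation rule of $\mathrm{PN}_{k,H}$ solves a Gaussian minimax problem, for which we give no efficient algorithm. Finally, for $K\ge3$ we bound the gain for every class but do not compute it for each one. Doing so for decision trees, and deciding whether the factor $\log^3K$ is needed, are open problems.

\begin{thebibliography}{99}\small
\bibitem[Adusumilli(2022)]{Adusumilli} K.~Adusumilli. Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527, 2022.
\bibitem[Armstrong(2022)]{Armstrong} T.~B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. Preprint, 2022.
\bibitem[Athey and Wager(2021)]{AtheyWager} S.~Athey and S.~Wager. Policy learning with observational data. \emph{Econometrica}, 89, 2021.
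\bibitem[Auer et~al.(2002)]{Auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.
\bibitem[Blum and Hu(2018)]{BlumHu} A.~Blum and L.~Hu. Active tolerant testing. In \emph{COLT}, 2018.
\bibitem[Cai and Low(2011)]{CaiLow} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.
\bibitem[Dette(1997)]{Dette} H.~Dette. Designing experiments with respect to `standardized' optimality criteria. \emph{Journal of the Royal Statistical Society B}, 59, 1997.
\bibitem[Even-Dar et~al.(2006)]{EvenDar} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 7, 2006.
\bibitem[Giles(2008)]{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
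\bibitem[Greenshtein(1996)]{Greenshtein} E.~Greenshtein. Comparison of sequential experiments. \emph{Annals of Statistics}, 24, 1996.
\bibitem[Hahn et~al.(2011)]{HHK} J.~Hahn, K.~Hirano, and D.~Karlan. Adaptive experimental design using the propensity score. \emph{Journal of Business and Economic Statistics}, 29, 2011.
\bibitem[Hansen and Torgersen(1974)]{HansenTorgersen} O.~H. Hansen and E.~N. Torgersen. Comparison of linear normal experiments. \emph{Annals of Statistics}, 2, 1974.
\bibitem[Higbee(2026)]{Higbee} S.~D. Higbee. Experimental design for policy choice. arXiv:2609.10971, 2026.
\bibitem[Hirano and Porter(2009)]{HiranoPorter} K.~Hirano and J.~R. Porter. Asymptotics for statistical treatment rules. \emph{Econometrica}, 77, 2009.
\bibitem[Imbens et~al.(2025)]{IQW} G.~Imbens, C.~Qin, and S.~Wager. Admissibility of completely randomized trials: A large-deviation approach. Preprint, 2025.
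\bibitem[Kato(2024)]{KatoGNA} M.~Kato. Generalized Neyman allocation for locally minimax optimal best-arm identification. arXiv:2405.19317, 2024.
\bibitem[Kato et~al.(2024)]{KOIK} M.~Kato, K.~Okumura, T.~Ishihara, and T.~Kitagawa. Adaptive experimental design for policy learning. arXiv:2401.03756, 2024.
\bibitem[Kitagawa and Tetenov(2018)]{KT} T.~Kitagawa and A.~Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86, 2018.
\bibitem[Kong et~al.(2020)]{Kong} W.~Kong, E.~Brunskill, and G.~Valiant. Sublinear optimal policy value estimation in contextual bandits. In \emph{AISTATS}, 2020.
\bibitem[Lepski et~al.(1999)]{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem[Li and Simchi-Levi(2026)]{LiSL} J.~Li and D.~Simchi-Levi. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.
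\bibitem[Maiti et~al.(2026)]{Maiti} A.~Maiti, Y.~Xu, and K.~Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem[Natarajan(1989)]{Natarajan} B.~K. Natarajan. On learning sets and functions. \emph{Machine Learning}, 4, 1989.
\bibitem[Rhee and Glynn(2015)]{RheeGlynn} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63, 2015.
\bibitem[van~der Vaart and Wellner(1996)]{VW} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Wang et~al.(2024)]{WAP} P.-A. Wang, K.~Ariu, and A.~Proutiere. On universally optimal algorithms for A/B testing. In \emph{ICML}, 2024.
\bibitem[Zhou et~al.(2023)]{ZAW} Z.~Zhou, S.~Athey, and S.~Wager. Offline multi-action policy learning: Generalization and optimization. \emph{Operations Research}, 71, 2023.
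\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Best arm identification.}
\citet{Adusumilli} proves that the Neyman allocation is minimax for choosing between two arms. The case $K=2$ of Theorem~\ref{thm:PN} extends this to policy classes. For error exponents, uniform sampling cannot be uniformly improved with two Bernoulli arms \citep{WAP}, whereas it can with three or more Gaussian arms \citep{IQW}. \citet{KatoGNA} proposes a different extension of the Neyman allocation, aimed at the probability of misidentification.

\paragraph{The power of adaptivity.}
\citet{Maiti} show that adaptivity improves on fixed designs only logarithmically for several combinatorial action sets in linear bandits. They obtain a polynomial improvement for a union of Euclidean balls, by estimating the value of each ball before optimizing over one. Their estimator measures along freely chosen directions. In our problem the contexts cannot be chosen, and each observation concerns one arm at one context. We therefore need different value estimators, and the gain has a finite ceiling that we determine exactly. Our static lower bound also covers randomized designs and estimated ratios.

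\paragraph{Policy learning and efficient designs.}
\citet{KT}, \citet{AtheyWager} and \citet{ZAW} bound the regret of policy learning when the design is given. \citet{Higbee} studies the design of experiments for policy choice. For estimating treatment effects, \citet{HHK} learn the optimal propensity score from a first batch, and \citet{Armstrong} and \citet{LiSL} give efficiency bounds that cover adaptive designs.

\paragraph{Techniques.}
The criterion in \eqref{eq:G} is a standardized criterion in the sense of \citet{Dette}. Lemma~\ref{lem:complete} adapts to random information the classical comparison of normal experiments by their information matrices \citep{HansenTorgersen}; see \citet{Greenshtein} for sequential comparisons. Nearly unbiased estimation of an absolute value through smooth approximation is due to \citet{LNS} and \citet{CaiLow}. That an optimal value can be cheaper to estimate than an optimal rule appears in \citet{BlumHu} and \citet{Kong}. The telescoping sum in Algorithm~\ref{alg} comes from multilevel Monte Carlo \citep{Giles,RheeGlynn}.

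\section{Proof of the Lower Bounds (Theorems~\ref{thm:lower-all} and \ref{thm:lower-static})}\label{app:lower}

\subsection{Two Lemmas}
For $\theta\in\R^K$ and $v\in(0,\infty)^K$, let $q_v(\theta)=\min_{c\in\R}\sum_a(\theta_a-c)^2/v_a$.

\begin{lemma}\label{lem:pairs}
Let $s,v\in(0,\infty)^K$ and $\Lambda=\min_{a\ne b}(s_a+s_b)^2/(v_a+v_b)$. For every $\theta\in\R^K$ there is $c$ with $|c|\le\|\theta\|_\infty$ and $\Lambda(\theta_a-c)^2\le s_a^2\,q_v(\theta)$ for all $a$.
\end{lemma}
\begin{proof}
Put $r=\sqrt{q_v(\theta)/\Lambda}$. For $a\ne b$, the Cauchy--Schwarz inequality gives
\[
(\theta_a-\theta_b)^2\le(v_a+v_b)\,q_v(\theta)\le r^2(s_a+s_b)^2 .
\]
So the intervals $[\theta_a-rs_a,\theta_a+rs_a]$ meet pairwise, and hence they have a common point. Projecting this point onto $[\min_a\theta_a,\max_a\theta_a]$ does not increase its distance to any $\theta_a$.
\end{proof}

\begin{lemma}\label{lem:complete}
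Let $(\Prob_\theta)_{\theta\in\R^p}$ be laws of data $\mathcal D$ in a standard Borel space, with
\[
d\Prob_\theta/d\Prob_0=\exp\big(\langle\theta,S\rangle-\tfrac12\theta^\top\bJ\theta\big),
\]
where the vector $S$ and the symmetric matrix $\bJ$ are functions of $\mathcal D$. Suppose that $0\preceq\bJ\preceq\bJ^*$ almost surely for a deterministic $\bJ^*$. Then one Markov kernel maps $\mathcal N(\bJ^*\theta,\bJ^*)$ to $\Prob_\theta$ for all $\theta$.
\end{lemma}
\begin{proof}
Given $\mathcal D$, draw $S^+\sim\mathcal N((\bJ^*-\bJ)\theta,\bJ^*-\bJ)$. Its conditional density relative to $\theta=0$ is $\exp(\langle\theta,S^+\rangle-\frac12\theta^\top(\bJ^*-\bJ)\theta)$, also when the covariance is singular. With $U=S+S^+$, the likelihood ratio of $(\mathcal D,S^+)$ is therefore $\exp(\langle\theta,U\rangle-\frac12\theta^\top\bJ^*\theta)$.

This ratio has mean one under $\theta=0$ for every $\theta$, which identifies the moment generating function of $U$. Thus $U\sim\mathcal N(0,\bJ^*)$ under $0$, and $U\sim\mathcal N(\bJ^*\theta,\bJ^*)$ under $\theta$. Since the ratio depends only on $U$, the conditional law of $\mathcal D$ given $U$ does not depend on $\theta$. This conditional law is the required kernel.
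\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower-all}}
Fix a strategy $\delta$ and numbers $\lambda>0$ and $H'>H$. We construct an invariant rule from $\delta$.

Setting $\theta$ to zero on the uncovered cells changes $\mathcal L(\theta,\pi)$ by at most $2H\beta$ when $\|\theta\|_\infty\le H$. Our rule will use only the covered cells. So, at an additive cost of $2H\beta$, we take $\theta$ to vanish on the uncovered cells. Below, all arrays and sums are indexed by covered cells.

\paragraph{The likelihood.}
Let $\Prob_\theta$ be the law of the data and the seed under $P_h$, where $h_a=\theta_{Ca}$ on each covered cell $C$ and $h_a=0$ elsewhere. The sampling rule cancels from the likelihood ratio, which gives
\begin{equation}\label{eq:LR}
\frac{d\Prob_\theta}{d\Prob_0}=\exp\Big(\sum_{C,a}\theta_{Ca}S_{Ca}-\frac12\sum_{C,a}\tau_{Ca}\theta_{Ca}^2\Big),
\end{equation}
where
\[
S_{Ca}=\frac1{\sqrt T}\sum_{t:X_t\in C,\,A_t=a}\frac{Y_t-m(X_t)}{\sigma_a^2(X_t)},\qquad
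\tau_{Ca}=\frac1T\sum_{t:X_t\in C,\,A_t=a}\frac1{\sigma_a^2(X_t)} .
\]
Let $\overline\Prob_\theta$ be the mixture of $\Prob_{\theta+c}$ over independent shifts $c_C\sim\mathcal N(0,\lambda^2)$. Integrating \eqref{eq:LR} over $c$ shows that $d\overline\Prob_\theta/d\overline\Prob_0$ has the form in Lemma~\ref{lem:complete}, with
\begin{equation}\label{eq:J}
\theta^\top\bJ\theta=\sum_C\Big\{\sum_a\tau_{Ca}\theta_{Ca}^2-\frac{(\sum_a\tau_{Ca}\theta_{Ca})^2}{\sum_a\tau_{Ca}+\lambda^{-2}}\Big\}
=\sum_C\min_{c\in\R}\Big\{\sum_a\tau_{Ca}(\theta_{Ca}-c)^2+\frac{c^2}{\lambda^2}\Big\}.
\end{equation}

\paragraph{A deterministic bound on the information.}
For each covered $C$, let $s_C$ satisfy \eqref{eq:cover}, and let $\Lambda_C$ be the right side of \eqref{eq:cover}. Let $\Omega_T$ be the event that
\[
\frac1T\sum_{t:X_t\in C}\max_a\frac{s_{Ca}^2}{\sigma_a^2(X_t)}\le\Lambda_C\quad\text{for all covered }C .
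\]
This event depends only on the contexts. Its probability does not depend on $\theta$ and tends to one.

On $\Omega_T$ we have $\sum_a\tau_{Ca}s_{Ca}^2\le\Lambda_C$, whatever arms were assigned. Inserting the point $c$ of Lemma~\ref{lem:pairs} into each minimum in \eqref{eq:J} gives
\[
\theta^\top\bJ\theta\le\sum_Cq_{v_C}(\theta_C)+\lambda^{-2}\|\theta\|_2^2\quad\text{for all }\theta .
\]
Thus $\bJ\preceq\bJ^*:=\Sigma+\lambda^{-2}\mathrm{Id}$ on $\Omega_T$, where $\Sigma$ is the matrix of the form $\sum_Cq_{v_C}$. Conditioning on $\Omega_T$ does not change the likelihood ratio. By Lemma~\ref{lem:complete}, some kernel maps $\mathcal N(\bJ^*\theta,\bJ^*)$ to $\overline\Prob_\theta(\cdot\mid\Omega_T)$ for all $\theta$.

\paragraph{The invariant rule.}
With $D_C=\diag(1/v_{Ca})_a$, the block of $\Sigma$ for cell $C$ is
\[
\Sigma_C=D_C-\frac{D_C\one\one^\top D_C}{\one^\top D_C\one}.
\]
It satisfies $\Sigma_C\one=0$ and $\Sigma_CD_C^{-1}\Sigma_C=\Sigma_C$. For $Z\sim\mathcal N(\theta,\diag v)$, the statistic $\Sigma Z$ is therefore invariant and has law $\mathcal N(\Sigma\theta,\Sigma)$.

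Define $\phi$ as follows. Add independent $\mathcal N(0,\lambda^{-2}\mathrm{Id})$ noise to $\Sigma Z$, apply the kernel, and return the recommendation of $\delta$ on the simulated data. If the noise had mean $\lambda^{-2}\theta$, the simulated data would have law $\overline\Prob_\theta(\cdot\mid\Omega_T)$ exactly. The two noise laws differ by at most $\|\theta\|_2/\lambda$ in total variation. Hence, for $\|\theta\|_\infty\le H$,
\[
\E[\mathcal L(\theta,\phi(Z))]\le\frac{\overline\E_\theta[\mathcal L(\theta,\widehat\pi)]}{\Prob_0(\Omega_T)}+\frac{2H^2\sqrt{K|\mathcal C|}}{\lambda}.
\]
The scaled regret under $\Prob_{\theta+c}$ is $\mathcal L(\theta+c,\widehat\pi)=\mathcal L(\theta,\widehat\pi)\le2H$. The corresponding distribution belongs to $\mathcal P_T(H')$ whenever $\|c\|_\infty\le H'-H$. Taking the supremum over $\theta$ and letting $T\to\infty$, we obtain
\[
M(H,v)\le2H\beta+\mathcal R_{H'}(\delta)+2H\,\Prob(\|c\|_\infty>H'-H)+\frac{2H^2\sqrt{K|\mathcal C|}}{\lambda}.
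\]
The infimum of $\mathcal R_{H'}(\delta)$ over $\delta$ is at most $\Rad(\Pi)$. Let $H'\to\infty$ and then $\lambda\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:lower-static}}
Fix $\eta>0$. Put $\bar n=\max_{\mathcal E}n_{ab}$ and $H=t_0\overline\sigma\sqrt{2\bar n/\eta}$. Let $\delta$ be static, with associated assignments $A^\circ_t$.

\paragraph{Reduction to few deviations.}
For $|h_a|\le H$, the likelihood ratios of the data under the Gaussian models satisfy $(d\Prob_h/d\Prob_0)^2\le e^{H^2/\underline\sigma^2}\,d\Prob_{2h}/d\Prob_0$. By the Cauchy--Schwarz inequality, $\Prob_h(E)^2\le e^{H^2/\underline\sigma^2}\Prob_0(E)$ for every event $E$. So the probability that $A_t\ne A_t^\circ$ in more than $\eta T/\bar n$ rounds tends to zero uniformly in $h$. Modify $\delta$ to follow $A^\circ_t$ whenever it would exceed this number of deviations. This changes its expected scaled regret under $P_h$ by $o(1)$, uniformly in $h$.

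\paragraph{The prior.}
Fix $T$ and let $w_a=\eta+T^{-1}\E[\#\{t:A_t^\circ=a\}]$. These numbers do not depend on $h$, and they sum to $1+K\eta$. Choose $\{a,b\}\in\mathcal E$ to maximize $nV$, where $n=n_{ab}$ and $V=\sigma_a^2/w_a+\sigma_b^2/w_b$. Put
\[
\Delta=t_0\sqrt{nV}\le H,\qquad \alpha=\frac{\sigma_a^2}{w_aV}.
\]
Draw independent uniform signs $\epsilon_1,\dots,\epsilon_n$. On the $i$th cell of $\mathcal I_{ab}$, set $h_a=\epsilon_i\alpha\Delta$, $h_b=-\epsilon_i(1-\alpha)\Delta$, and $h_e=-\Delta$ for all other arms $e$. The pointwise best policy lies in $\Pi$, and every other arm is worse by at least $\Delta$.

Estimate $\epsilon_i$ by $\widehat\epsilon_i=1$ if $\widehat\pi$ assigns arm $a$ to a fresh context from cell $i$, and by $\widehat\epsilon_i=-1$ otherwise. The expected scaled regret under the prior is at least $(\Delta/n)\sum_i\Prob(\widehat\epsilon_i\ne\epsilon_i)$.

\paragraph{The testing error.}
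Condition on the contexts, the seed, and all signs except $\epsilon_i$. This fixes the number $N_{ie}$ of units in cell $i$ with $A^\circ_t=e$. Viewed as a function of a real parameter $\epsilon_i$, the likelihood has the form in Lemma~\ref{lem:complete}. Because there are at most $\eta T/n$ deviations, the information is at most
\[
J_i^*=\Delta^2\Big\{\Big(\frac{N_{ia}}T+\frac\eta n\Big)\frac{\alpha^2}{\sigma_a^2}+\Big(\frac{N_{ib}}T+\frac\eta n\Big)\frac{(1-\alpha)^2}{\sigma_b^2}\Big\}.
\]
By that lemma, the conditional error is at least that of the best test based on $\mathcal N(\epsilon_iJ_i^*,J_i^*)$, which is $\Phi(-\sqrt{J^*_i})$. Moreover,
\[
\frac1n\sum_i\E[J_i^*]=\frac{\Delta^2}{n}\Big\{\frac{w_a\alpha^2}{\sigma_a^2}+\frac{w_b(1-\alpha)^2}{\sigma_b^2}\Big\}=\frac{\Delta^2}{nV}=t_0^2 .
\]
The map $j\mapsto\Phi(-\sqrt j)$ is convex. By Jensen's inequality, the expected scaled regret is at least $\Delta\Phi(-t_0)=c_0\sqrt{nV}$. Since $w/(1+K\eta)\in\mathcal W$, this is at least $(1+K\eta)^{-1/2}$ times the claimed bound. As $H$ does not depend on $\delta$ or $T$, the same bound holds for $\Rst(\Pi)$. Let $\eta\to0$. \qed

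\section{Proof of Lemma~\ref{lem:G}}\label{app:G}

If $w$ has criterion value $g$ in \eqref{eq:G}, then $u_a=s_a^2/(gw_a)$ is feasible, with objective value $g$, for the program
\[
\min\Big\{\sum_as_a^2/u_a:\ u\in(0,\infty)^K,\ u_a+u_b\le(s_a+s_b)^2\ \text{for all }a\ne b\Big\}.
\]
Conversely, a feasible $u$ with objective value $g$ gives $w_a=s_a^2/(gu_a)$ with criterion value at most $g$. The objective is strictly convex, and its sublevel sets in the feasible region are compact. So the minimizer exists and is unique.

Order the entries so that $s_1\le\dots\le s_K$. The choice $u_1=s_1(s_1+s_2)$, $u_2=s_2(s_1+s_2)$, and $u_a=s_a^2$ for $a\ge3$ is feasible and has value $K-1$. Thus $G\le K-1$. This keeps $w^\dagger(s)$ in a compact subset of $\mathcal W$, locally uniformly in $s$. Continuity of $G$ and $w^\dagger$ follows from Berge's maximum theorem and uniqueness.

By the Cauchy--Schwarz inequality, the ratio for the pair $\{a,b\}$ in \eqref{eq:G} is at least $1/(w_a+w_b)$. The two smallest weights sum to at most $2/K$, so $G\ge K/2$. Uniform weights attain this bound for equal $s_a$, and the Neyman weights attain it for $K=2$. Finally, feasibility implies $u_a\le(s_1+s_a)^2$ for $a\ge2$. Hence $G(s)\ge\sum_{a\ge2}s_a^2/(s_1+s_a)^2$, which tends to $K-1$ as $s_1\to0$. \qed

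\section{Proof of Theorem~\ref{thm:PN}}\label{app:PN}

Fix $H$ and, for now, $k$. For cells $C\in\mathcal C_k$ of positive probability, define
\[
s_{Ca}^2=\E[\sigma_a^2(X)\mid X\in C]+\mathrm{Var}(m(X)\mid X\in C),\qquad
v^0_{Ca}=\frac{s_{Ca}^2}{\zeta(C)\,w_a^\dagger(s_C)},\qquad v=(1+1/k)\,v^0 .
\]
Write $M_k$ for the value \eqref{eq:M} with partition $\mathcal C_k$. Take any sequence $P_T\in\mathcal P_T(H)$, and put $\theta_{Ca}=\E[h_a(X)\mid X\in C]$, which may depend on $T$.

\paragraph{The pilot.}
The variance of $Y^a$ given $X\in C$ tends to $s_{Ca}^2$, and the fourth moments are bounded. Hence $\widehat s\to s$ and $\widehat v\to v^0$ in probability. Let $\widehat p_\pi$ be $p_\pi$ computed under $\widehat\zeta$. The uniform law of large numbers gives $\sup_\pi\|\widehat p_\pi-p_\pi\|_1\to0$ in probability. Since $w^\dagger(\widehat s_C)\to w^\dagger(s_C)$, the strategy is static. The scaled regret is bounded, so it suffices to bound its conditional expectation along any sequence of pilots for which these estimates converge.

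Along such a sequence, replacing $(p,v^0)$ by $(\widehat p,\widehat v)$ changes the loss in \eqref{eq:M} by $o(1)$ and the Gaussian law by $o(1)$ in total variation. Both statements are uniform over $\|\theta\|_\infty\le H$ and $\pi$. Thus the selected rule $\phi$ has worst-case risk at most $M_k(H,v)+1/k+o(1)$ in the true Gaussian problem.

\paragraph{The main sample.}
Given the pilot and the counts, the $\overline Y_{Ca}$ are independent averages of i.i.d.\ copies of $Y^a$ given $X\in C$. The counts divided by $T$ tend to $\zeta(C)w_a^\dagger(s_C)$. With $c_C=\sqrt T\,\E[m(X)\mid X\in C]$, Lyapunov's central limit theorem shows that $\sqrt T\,\overline Y-c-\theta$ converges weakly to $\mathcal N(0,\diag v^0)$.

After the Gaussian noise is added, the densities converge pointwise. By Scheff\'e's lemma, the law of $Z-c-\theta$ tends to $\mathcal N(0,\diag v)$ in total variation. Since $\phi$ is invariant,
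\[
\E[\mathcal L(\theta,\widehat\pi)]\le M_k(H,v)+1/k+o(1).
\]

\paragraph{Discretization.}
Let $\E_k$ denote conditional expectation given the cell of $X$, and put
\[
\eta_k=\sup_{\pi\in\Pi}\sum_a\big\|\one[\pi=a]-\E_k\one[\pi=a]\big\|_{L_1(\zeta)} .
\]
The partitions are nested and generate the Borel sets, so $\E_kf\to f$ in $L_1(\zeta)$ for each integrable $f$. The maps $\E_k$ are contractions, so this convergence is uniform on totally bounded sets. Hence $\eta_k\to0$.

We have $\langle\theta,p_\pi\rangle=\sum_a\E[h_a\,\E_k\one[\pi=a]]$, which differs from $\E[h_{\pi(X)}(X)]$ by at most $H\eta_k$. Therefore
\begin{equation}\label{eq:PNrisk}
\mathcal R_H(\mathrm{PN}_{k,H})\le M_k(H,v)+1/k+2H\eta_k .
\end{equation}

\paragraph{Comparison with adaptive strategies.}
Fix $\gamma>\sqrt{\overline G}$. By the definition of $w^\dagger$,
\[
\zeta(C)(v^0_{Ca}+v^0_{Cb})\le G(s_C)(s_{Ca}+s_{Cb})^2\quad\text{for all }a\ne b .
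\]
Put $s^{(k)}(x)=s_C$ for $x\in C$. Then $v/\gamma^2$ covers every cell on which
\[
G_k:=(1+1/k)\;G(s^{(k)})\;\E_k\Big[\max_a\big(s^{(k)}_a/\sigma_a\big)^2\Big]<\gamma^2 .
\]
Martingale convergence, applied to $\sigma_a^2$, $m$ and $m^2$, gives $s^{(k)}(X)\to\sigma(X)$ almost surely and boundedly. So the maximum above tends to one in $L_1$, and so does its conditional expectation. By continuity of $G$, we have $G_k(X)\to G(\sigma(X))\le\overline G$ in probability. Hence the total probability $\beta_k$ of the uncovered cells tends to zero.

Rescaling $\theta$ and $Z$ and applying Theorem~\ref{thm:lower-all}, we get
\[
M_k(H,v)=\gamma\,M_k(H/\gamma,v/\gamma^2)\le\gamma\,\Rad(\Pi)+2H\beta_k .
\]
Insert this into \eqref{eq:PNrisk}, let $k\to\infty$, and then let $\gamma\downarrow\sqrt{\overline G}$. The last assertion of the theorem follows by taking the supremum over $H$ and using Lemma~\ref{lem:G}. \qed

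\section{Proof of Theorem~\ref{thm:menu}}\label{app:menu}

\paragraph{The bias correction.}
Let $g$ be standard normal and $u\in\R$. We use the identities
\[
|u|=\frac2\pi\int_0^\infty\frac{1-\cos(\omega u)}{\omega^2}\,d\omega,\qquad \E[\cos(\omega(u+g))]=e^{-\omega^2/2}\cos(\omega u).
\]
They give
\begin{equation}\label{eq:bias}
\big|\E[f_W(u+g)]-|u|\big|=\frac2\pi\Big|\int_W^\infty\frac{(1-e^{-\omega^2/2})\cos(\omega u)}{\omega^2}\,d\omega\Big|\le\frac1W .
\end{equation}
Also, $f_W$ is continuous, and $b_W:=\sup_z\big|f_W(z)-|z|\big|$ is finite.

\paragraph{The first batch.}
Take any sequence $P_T\in\mathcal P_T(H)$ and put $\theta_{Ie}=\int_Ih_e\,d\zeta$. By passing to subsequences, we may assume that these finitely many numbers converge. Up to a term common to all policies, the best scaled value in $\Pi_{ab}(\mathcal I_{ab})$ is $V_{ab}=\sum_I\max\{\theta_{Ia},\theta_{Ib}\}$. The loss from selecting the pair is at most $2\sum_{a<b}|\widehat V_{ab}-V_{ab}|$.

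Fix a pair. The variables $Z_{Ie}$ have means $\theta_{Ie}$ and bounded variances. By Lyapunov's theorem, they converge jointly to independent normal variables with variances $K\sigma_e^2\zeta(I)/\rho$. The statistic $\widehat V_{ab}$ is continuous in them and grows at most linearly. By uniform integrability, $\E|\widehat V_{ab}-V_{ab}|$ converges to its value in the Gaussian limit.

In that limit, the terms of $\widehat V_{ab}$ are independent across intervals. The term for $I$ has bias at most $r_I/W$, by \eqref{eq:bias}. It differs from $\max\{Z_{Ia},Z_{Ib}\}$ by at most $b_Wr_I$, so its standard deviation is at most $(1+b_W)r_I$.

Put $n'=n+4\overline\sigma^2$, so that $n_{ab}(\sigma_a+\sigma_b)^2\le n'$. Then $\sum_Ir_I^2\le2K\overline\sigma^2/\rho$, and the Cauchy--Schwarz inequality gives $\sum_Ir_I\le\sqrt{Kn'/\rho}$. Hence
\[
\lim_T\E|\widehat V_{ab}-V_{ab}|\le\frac{\sqrt{Kn'/\rho}}{W}+(1+b_W)\sqrt{2K\overline\sigma^2/\rho}.
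\]

\paragraph{The second batch.}
Condition on the selected pair $\{a,b\}$. On an interval $I$, the difference of sample means, multiplied by $\sqrt T\zeta(I)$, is asymptotically normal. Its limiting mean $d_I$ is the limit of $\theta_{Ia}-\theta_{Ib}$, and its limiting standard deviation is $\nu_I=(\sigma_a+\sigma_b)\sqrt{\zeta(I)/(1-\rho)}$. The expected loss on $I$ therefore tends to $|d_I|\,\Phi(-|d_I|/\nu_I)\le c_0\nu_I$. Also $\sum_I\nu_I\le\sqrt{n'/(1-\rho)}$.

Adding the losses from the two batches,
\[
\mathcal R_H(\delta)\le c_0\sqrt{\frac{n'}{1-\rho}}+K^2\Big\{\frac{\sqrt{Kn'/\rho}}{W}+(1+b_W)\sqrt{2K\overline\sigma^2/\rho}\Big\}.
\]
The right side does not depend on $H$ or $\zeta$. It is at most $(c_0+\eta)\sqrt n$ if we choose first $\rho$ small, then $W$ large, and then $n$ large. \qed

\section{Proof of Theorem~\ref{thm:prog} and Corollary~\ref{cor:prog}}\label{app:prog}

\subsection{Proof of Theorem~\ref{thm:prog}}
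The algorithm is unaffected by rescaling the outcomes, so let $B=1$. The regret is then at most $2$. Since $LJ^3\lesssim K\log^3K$, we may assume $T\ge c_1LJ^3$ for a large universal constant $c_1$. In particular, $u:=12LJ/T\le1$.

Write $\zeta_x=\zeta(\{x\})$, $\theta_{xa}=\zeta_x\E[Y^a\mid X=x]$ and $f_{xa}=\max\{\theta_{xa},\theta_{x0}\}$. The best value attainable with program $a$ is $V_a=\sum_xf_{xa}$.

\paragraph{Two negligible events.}
By Chebyshev's inequality, $\Prob(N>\lfloor T/3\rfloor)\lesssim1/T$. We may therefore analyze the algorithm as if all $N$ units were taken.

Next, if $2^{J_x}\zeta_x>2$, then $\zeta_x>2/L$ and $\widehat\zeta_x<\zeta_x/2$. Fewer than $L$ strata have $\zeta_x>2/L$. By the Chernoff bound, this happens for some $x$ with probability at most $L\exp(-\lfloor T/3\rfloor/(4L))\lesssim\sqrt{L/T}$. From now on, condition on a value of $\widehat\zeta$ with $2^{J_x}\zeta_x\le2$ for all $x$.

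\paragraph{One slot.}
Given the rankings, Poisson thinning makes all slot statistics independent. A slot with probability $\omega$ in stratum $x$ has statistic $Z=b\sum_{i\le N'}Y_i$, where $b=4/(T\omega)$ and $N'\sim\mathrm{Poisson}(\zeta_x/b)$. Its law does not otherwise depend on the rankings. Its mean is $\theta_{xa}$ for the arm $a$ of the slot, and its variance is at most $2\zeta_xb$. For $|y|b\le1/2$, the moment assumption gives
\begin{equation}\label{eq:mgf}
\log\E\big[e^{y(Z-\E Z)}\big]\le\frac{\zeta_x}{b}\sum_{p\ge2}|yb|^p\le2\zeta_xby^2 .
\end{equation}

Let $j\le J_x$. Both a slot of level $j$ and the control slot have $b\le u2^{-j}$. For either slot, put $\chi=2^j|Z-\E Z|/(4\sqrt u)$. Let $\psi(z)=e^z-1-z$, which satisfies $z^2/2\le\psi(|z|)\le e^z+e^{-z}-2$. Applying \eqref{eq:mgf} with $y=\pm2^j/(4\sqrt u)$ yields
\begin{equation}\label{eq:chi}
\E[\psi(\chi)]\le2\big(e^{2^j\zeta_x/8}-1\big)\le2^j\zeta_x,\qquad \E[\chi]\le\sqrt{2^{j+1}\zeta_x}.
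\end{equation}

\paragraph{Bias.}
We have $\Prob(\ell_{xa}\ge j)=2^{-j}$ for $j\le J_x$. So the expectation of $\Gamma_{xa}$ telescopes to $\E[F_{xaJ_x}\mid\ell_{xa}=J_x]$. The last level has $b=12L2^{-J_x}/T$, and the control has $b=12/T$. The definition of $J_x$ gives $L2^{-J_x}\le1+2L\widehat\zeta_x$. By the variance bound and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mlbias}
|\E[\widehat V_a]-V_a|\lesssim\sum_x\sqrt{\frac{\zeta_x(1+2L\widehat\zeta_x)}{T}}\le\frac{\sqrt n+\sqrt{2L}}{\sqrt T}.
\end{equation}

\paragraph{Fluctuation.}
Fix $a$ and $x$, and condition on $\ell_{xa}=\ell$. Then $\Gamma_{xa}=2^\ell F_{xa\ell}-\sum_{j<\ell}2^jF_{xaj}$, and the coefficients sum to one. Hence
\[
|\Gamma_{xa}-f_{xa}|\le\sum_{j\le\ell}2^j|Z_{xaj}-\theta_{xa}|+2^{\ell+1}|Z_{x0}-\theta_{x0}|\le8\sqrt u\,\Big(\chi'+\sum_{j\le\ell}\chi_j\Big).
\]
Here $\chi_j$ is the variable in \eqref{eq:chi} for slot $(a,j)$, and $\chi'$ is the one for the control with $j=\ell$. These variables are independent.

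Put $t=2^\ell\zeta_x\le2$. By \eqref{eq:chi}, their means sum to some $\alpha_1\lesssim\sqrt t$, and their values of $\E[\psi(\cdot)]$ sum to some $\alpha_2\le3t$. Since $\E[e^\chi]\le\exp(\E[\chi]+\E[\psi(\chi)])$,
\[
\E\Big[\psi\Big(\frac{|\Gamma_{xa}-f_{xa}|}{8\sqrt u}\Big)\ \Big|\ \ell_{xa}=\ell\Big]\le e^{\alpha_1+\alpha_2}-1-\alpha_1=\alpha_2+\psi(\alpha_1+\alpha_2)\lesssim2^\ell\zeta_x .
\]
Because $\Prob(\ell_{xa}=\ell)\le2^{-\ell}$, the unconditional expectation is $\lesssim J\zeta_x$.

Any integrable variable $U$ satisfies $\log\E[e^{\pm(U-\E U)}]\le\E[\psi(|U|)]$. For fixed $a$, the $\Gamma_{xa}$ are independent across strata, because the rankings are. Summing over $x$ gives
\[
\log\E\exp\Big(\pm\frac{\widehat V_a-\E[\widehat V_a]}{8\sqrt u}\Big)\lesssim J .
\]
Jensen's inequality, with a sum over the $2L$ choices of program and sign, now yields
\begin{equation}\label{eq:mlfluct}
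\E\Big[\max_a\big|\widehat V_a-\E[\widehat V_a]\big|\Big]\lesssim\sqrt u\,\big(\log(2L)+J\big)\lesssim\sqrt{LJ^3/T}.
\end{equation}

\paragraph{The regret.}
The loss from selecting $\widehat a$ is at most $2\max_a|\widehat V_a-V_a|$. By \eqref{eq:mlbias} and \eqref{eq:mlfluct}, its expectation is $\lesssim\sqrt{(n+LJ^3)/T}$.

Given $\widehat a$, consider the difference of the two sums in stratum $x$ in the last step, multiplied by $2/\lfloor T/3\rfloor$. It is unbiased for $\theta_{x\widehat a}-\theta_{x0}$ and has variance at most $8\zeta_x/\lfloor T/3\rfloor$. If its sign is wrong, the loss in that stratum is at most its absolute error. The expected loss from targeting is therefore $\lesssim\sum_x\sqrt{\zeta_x/T}\le\sqrt{n/T}$. Adding the two losses proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:prog}}
For each $H$ and all large $T$, every member of $\mathcal P_T(H)$ satisfies the assumption of Theorem~\ref{thm:prog} with $B=2\kappa\sigma_0$. This gives the upper bound on $\Rad$. The bound on $\Rst$ is \eqref{eq:static-prog}. Combining it with Theorem~\ref{thm:PN} and $G=K/2$ gives $\Rad\ge c_0\sigma_0\sqrt{2n}$.

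For the remaining term we use the argument of \citet{Auer}. Let $\Delta=\sigma_0\sqrt K/2$. Let $\Prob_a$ be the law of the data in the Gaussian model with $h_a\equiv\Delta$ and $h_e\equiv0$ for $e\ne a$. The divergences $\mathrm{KL}(\Prob_0\,\|\,\Prob_a)$ sum over $a\in[K]$ to $\Delta^2/(2\sigma_0^2)$. For a fresh context $X'$, the inequalities of Pinsker and Jensen give
\[
\frac1K\sum_a\Prob_a(\widehat\pi(X')=a)\le\frac1K+\sqrt{\frac{\Delta^2}{4K\sigma_0^2}}\le\frac34 .
\]
Every constant policy belongs to $\Pi_n^{\mathrm{prog}}$, so $\Rad\ge\Delta/4=\sigma_0\sqrt K/8$. \qed

\end{document}
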